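# Super Ensemble Learning with Redundant Libraries: Sharp Oracle Inequalities for the Meta Highly-Adaptive-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Meta Highly-Adaptive-Lasso (M-HAL) super-learner of Wang, Zhang, Caffo, Lindquist and van der Laan combines $J$ cross-fitted learners through a cadlag function of bounded sectional variation. Its known excess risk over the oracle ensemble is $n^{-2/3}$ times a power of $\log n$ that grows with every learner. We show that the same estimator pays only for learners that disagree. We prove the following: 1) for fixed $J$ and variation bound, the excess risk over the oracle is of order at most $n^{-2/3}\max_S\log^{(2|S|-1)/3}(e+n\tau_S^3)$, where $\tau_S$ is the smallest Kendall distance within the sub-library $S$, and this order is minimax optimal for every matrix of distance bounds; 2) for $n^\alpha$ learners that disagree with probability $n^{-\beta}$, where $\alpha>0$ and $\alpha+\beta\le1$, the optimal rate is $n^{-\min\{2/3,(1+\beta-\alpha)/2\}+o(1)}$, and M-HAL attains it; 3) if the learners and the oracle have excess risks of a common order, M-HAL is asymptotically equivalent with the oracle as soon as that order exceeds $n^{-2/3}$, and this threshold is exact. As an application, we obtain efficient plug-in estimation of a treatment specific mean with a growing library.

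## 1 Introduction

We study the problem of learning a function $Q_0$, the minimizer of an expected loss, from $n$ independent observations and a library of $J$ estimators.

**HAL-MLE:** The highly adaptive lasso minimizes empirical risk over cadlag functions with bounded sectional variation norm [2]. For $k$ covariates with a bounded density, its excess risk is $O_P(n^{-2/3}\log^{4(k-1)/3}n)$ [3]. Ki and Guntuboyina [4] obtain the same exponent for a closely related class. On lattice designs the exponent improves to $(2k-1)/3$ [5], through the entropy bound of Blei, Gao and Li [6] for Lebesgue measure. The recent solution of the small ball problem for the Brownian sheet [7, 8] shows that this entropy bound is sharp. For generic covariates, every coordinate therefore costs a power of $\log n$.

**Meta-HAL super-learner:** Wang et al. [1] apply the highly adaptive lasso to the cross-fitted predictions of the library. Their Theorem 4.2 bounds its excess risk by that of the oracle ensemble plus
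$$O_P\big(n^{-2/3}\log^{d^r}n\big),\tag{1}$$
where $d^r$ is the dimension of the meta-level data, equal to $J+1$ in regression. They leave asymptotic equivalence with the oracle open.

**Predictions are not generic covariates:** The learners usually estimate the same function, so their predictions concentrate near the diagonal of $[0,1]^J$. The density bound required in [3], on which the proof of (1) relies, then fails. The bound (1) also charges a near copy of a learner as much as a new one.

**Only disagreement is charged:** Let $\tau_{ij}$ be the probability that learners $i$ and $j$ order two independent subjects differently, and let $\tau_S$ be the minimum over distinct $i,j\in S$. We replace (1) by
$$n^{-2/3}\max_{S\subset\{1,\dots,J\}}\log^{(2|S|-1)/3}\big(e+n\tau_S^3\big)\tag{2}$$
and prove a matching lower bound for all meta-learners. The estimator is unchanged, and no density is assumed. Without any agreement, (2) has the exponent of [5, 6]. The contribution is the dependence on $\tau$, which takes the rate below that worst case, down to $n^{-2/3}$ with no logarithm.

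**Large libraries:** The bound (1) is vacuous once $J$ exceeds $\log n/\log\log n$. We give a second oracle inequality whose constant does not depend on $J$. It allows polynomially many learners, and exponentially many when the interaction order is bounded. For polynomial libraries we determine the optimal exponent of $n$.

**Origin of the methods:** The main new step is Lemma A.2, which removes a nearly redundant coordinate at a cost governed by its Kendall distance to another one. It is applied to a distribution-free form of the bound in [6]. We prove that form from the standard dyadic decomposition of orthants and Maurey's sampling argument [9]. The comparison of rank distances goes back to Diaconis and Graham [10]. Combining entropy with Gaussian width follows Mendelson [11] and Mourtada [12], and the localization follows [13].

### 1.1 Organization of article

Sections 2 and 3 define the problem and the estimator. Section 4 gives the oracle inequalities and Section 5 the lower bounds. Section 6 treats the treatment specific mean, and Section 7 is a discussion. Appendices A–C contain the longer proofs.

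## 2 Statistical Model

Let $O_1,\dots,O_n$ be i.i.d. copies of $O\sim P_0$, and let $X$ be a subvector of $O$. The function $Q_0$ of $X$ minimizes $P_0L(Q)$, and $d_0(Q,Q_0)=P_0L(Q)-P_0L(Q_0)$. We write $Pf=\int f\,dP$ and $\log^a y=(\log y)^a$. The letters $K$ and $c$ denote positive constants that may change from line to line. Measurability of suprema is handled as in [14].

### 2.1 Cross-Fitted Coordinates

Split the sample into a fixed number $V$ of folds of size $m=n/V$. Let ${\bf Q}_{n,v}(x)\in[0,1]^J$ be the predictions of the library trained without fold $v$. For an observation in fold $v$, put $Z={\bf Q}_{n,v}(X)$ and $O^r=(Z,O)$.

Let $P_n^r$ be the empirical measure of the $n$ values of $O^r$. Let $P^r_{0,v}$ be the law of $({\bf Q}_{n,v}(X),O)$ for a fresh observation, and let $P_0^r$ be the average of these laws over $v$.

### 2.2 Family of Ensembles

For a knot $u\in[0,1]^J$, put $\phi_u(z)=I(z\ge u)$, with the inequality taken coordinatewise. The cadlag functions of finite sectional variation are the functions $f=\int\phi_u\,d\mu(u)$ with $\mu$ a finite signed measure, and their norm is $\|f\|_v=|\mu|([0,1]^J)$ [15].

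Let $\mathcal F_{C,U}$ consist of those $f$ with $\|f\|_v\le C$ for which $\mu$ is carried by knots with at most $U\ge1$ nonzero coordinates. Let $\mathcal Q_{C,U}$ be its $[0,1]$-valued members. We omit the interaction order $U$ when $U=J$. The excess risk of an ensemble is
$$R(f)=\frac1V\sum_{v=1}^Vd_0(f\circ{\bf Q}_{n,v},Q_0).$$

### 2.3 Disagreement Within the Library

With $Z,Z'$ independent draws from $P^r_{0,v}$, define the Kendall distance
$$\tau_{ij}=\max_v\Pr\{\operatorname{sign}(Z_i-Z_i')\ne\operatorname{sign}(Z_j-Z_j')\}.$$
This is a pseudometric, and it is unchanged when a learner is transformed by a strictly increasing map. Put $\tau_S=\min_{i\ne j\in S}\tau_{ij}$, with $\tau_S=0$ for singletons, and
$$\Lambda_n(C)=\max_{\emptyset\neq S\subset\{1,\dots,J\}}\log^{|S|-1/2}\big(e+C^2n\tau_S^3\big),\qquad r_n(C)=\Big\{\frac{C\Lambda_n(C)}{n}\Big\}^{2/3}.\tag{3}$$

For large libraries, fix a set $\mathcal R$ of representative learners and assign each learner $j$ to some $\pi(j)\in\mathcal R$. Put $Z^*=(Z_{\pi(1)},\dots,Z_{\pi(J)})$ and
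$$\delta=\max_v\sup_uP^r_{0,v}\{\phi_u(Z)\ne\phi_u(Z^*)\},$$
where $u$ has at most $U$ nonzero coordinates. Let $r_n^{\mathcal R}(C)$ be the rate (3) of the sub-library $\mathcal R$, and put
$$\tilde r_n(C)=r_n^{\mathcal R}(C)+C\sqrt{\frac{\delta D_n}{n}}+\frac{CD_n}{n},\qquad D_n=U\log(eJn).\tag{4}$$
The estimator uses none of these quantities.

### 2.4 Summary of Assumptions

Let $C_n\ge1$ be any selector of the variation bound, and let $\mathcal Q\subset\mathcal Q_{C_n,U}$ be the class of candidate ensembles. Both may depend on the data. The oracle risk is $R^*=\inf_{f\in\mathcal Q}R(f)$.

**(A1)** We have $L(f\circ{\bf Q}_{n,v})(O)=\ell(f(Z),O^r)\equiv\ell_f(O^r)$, where $\ell$ is bounded and $M_1$-Lipschitz in its first argument.

**(A2)** For all $f,f'\in\mathcal Q$, we have $P_0^r(\ell_f-\ell_{f'})^2\le M_2\{R(f)+R(f')-2R^*\}$.

We take $M_1,M_2\ge1$. Assumption (A2) follows from the usual variance bound at the oracle ensemble. It holds automatically for convex $\mathcal Q$ and the loss $A(Y-q)^2$ with $A,Y\in[0,1]$, with $M_2=8$. Indeed, $(\ell_f-\ell_{f'})^2\le4A(f-f')^2$, and
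$$R(f)+R(f')-2R\big(\tfrac12(f+f')\big)=\tfrac12P_0^rA(f-f')^2.$$

## 3 Meta-Level Learning Using Highly Adaptive Lasso

The M-HAL-MLE is any minimizer $\hat f$ of the cross-validated risk $P_n^r\ell_f$ over $\mathcal Q$. The M-HAL super-learner (M-HAL-SL) is
$$\bar Q_n=\frac1V\sum_{v=1}^V\hat f\circ{\bf Q}_{n,v}.$$
For a convex loss, $d_0(\bar Q_n,Q_0)\le R(\hat f)$, so it suffices to bound $R(\hat f)$. In the notation of [1], $R(\hat f)=d_0^{\bar V}(Q_n,Q_0)$. If $\mathcal Q$ is a subclass of their ensemble family that contains their oracle ensemble, then $R^*=d_0^{\bar V}(Q_{0,n},Q_0)$.

## 4 Convergence Rate of M-HAL-SL

The oracle ensemble depends on all folds, so it cannot be treated as fixed given one training sample. We therefore need an inequality that is uniform over pairs of ensembles (proof in Appendix B).

**Lemma 4.1.** *Assume (A1). Fix $\lambda\in(0,1]$ and $x\ge1$, and let $r$ be either $r_n$ or $\tilde r_n$. With probability at least $1-e^{-x}$, for all $C\ge1$ and all $f,f'\in\mathcal Q_{C,U}$,*
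$$|(P_n^r-P_0^r)(\ell_f-\ell_{f'})|\le\lambda P_0^r(\ell_f-\ell_{f'})^2+\frac K\lambda\Big\{r(C)+\frac xn\Big\}.$$
*The constant depends only on $(V,M_1,J)$ for $r_n$, and only on $(V,M_1,|\mathcal R|)$ for $\tilde r_n$.*

This gives our main result.

**Theorem 4.2.** *Assume (A1) and (A2), and let $x\ge1$. Each of the following holds with probability at least $1-e^{-x}$.*

*(i) With $K=K(J,V,M_1,M_2)$,*
$$R(\hat f)\le R^*+K\Big[\Big(\frac{C_n}{n}\Big)^{2/3}\max_{S\ne\emptyset}\log^{(2|S|-1)/3}\big(e+C_n^2n\tau_S^3\big)+\frac xn\Big].$$

*(ii) With $K=K(|\mathcal R|,V,M_1,M_2)$, which does not depend on $J$ or $U$,*
$$R(\hat f)\le R^*+K\Big[r_n^{\mathcal R}(C_n)+C_n\sqrt{\frac{\delta D_n}{n}}+\frac{C_nD_n+x}{n}\Big].$$

*Proof.* Take $\lambda=1/(2M_2)$ in Lemma 4.1. For $f\in\mathcal Q$ we have $P_n^r(\ell_{\hat f}-\ell_f)\le0$. Hence, by (A2),
$$R(\hat f)-R(f)\le\tfrac12\{R(\hat f)+R(f)-2R^*\}+2KM_2\{r(C_n)+x/n\}.$$
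Let $R(f)$ decrease to $R^*$ and rearrange. $\square$

For fixed $J$ and bounded $C_n$, part (i) multiplies $n^{-2/3}$ by the following factors, in place of $\log^{d^r}n$.

| Library | Factor |
|---|---|
| Arbitrary | $\log^{(2J-1)/3}n$ |
| $k\ge2$ groups, each of Kendall diameter $O(n^{-1/3})$ | $\log^{(2k-1)/3}n$ |
| Diameter $O(n^{-1/3}\log^an)$, $a>0$ | $(\log\log n)^{(2J-1)/3}$ |
| Diameter $O(n^{-1/3})$ | $1$ |

**Remark 1.** In place of (A1), Wang et al. assume that the losses have bounded sectional variation in $d^r$ meta-level coordinates. Our proof uses only that $Z$ is a fixed function of $O$ given the training sample. We may thus take those coordinates as $Z$, the rescaled losses as $\mathcal Q$, and $\ell(q,\cdot)=q$. Under the variance bound at the oracle, (1) then holds with exponent at most $(2d^r-1)/3$.

**Remark 2.** Suppose each representative's prediction has a density bounded by $p_0$. If $|Z_j-Z_{\pi(j)}|\le\eta$ for all $j$, then $\delta\le2|\mathcal R|p_0\eta$. The reason is that $\phi_u(Z)\ne\phi_u(Z^*)$ forces $|Z_k-\max_{\pi(j)=k}u_j|\le\eta$ for some $k\in\mathcal R$.

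If only $\|Z_j-Z_{\pi(j)}\|_2\le\eta$, each threshold changes with probability at most $2p_0s+\eta^2/s^2$ for every $s>0$. This gives $\delta\le3U(p_0\eta)^{2/3}$. For bounded $U$, $|\mathcal R|$ and $C_n$, the remainder in (ii) is then $o(n^{-1/2})$ whenever $(\eta^{2/3}+n^{-1/2})\log(Jn)\to0$.

Learners that are close to $Q_0$ necessarily agree, which leads to asymptotic equivalence.

**Corollary 4.3.** *Consider squared error loss with $Y\in[0,1]$, and $\mathcal Q=\mathcal Q_C$ with $J$ and $C\ge1$ fixed. Suppose $Q_0(X)$ has a density bounded by $p_0$. Let $\rho_n$ be the largest $L^2(P_0)$ error of any learner in any fold. Then*
$$R(\hat f)-R^*=O_P\big(n^{-2/3}\log^{(2J-1)/3}(e+n\rho_n^3)\big).$$
*If $n\rho_n^3\to_p\infty$ and $\rho_n^2=O_P(R^*)$, then $R(\hat f)/R^*\to_p1$.*

*Proof.* Put $\Delta=\max\{|Z_i-Q_0(X)|,|Z_j-Q_0(X)|\}$, and let primes denote an independent copy. The two signs defining $\tau_{ij}$ agree when $|Q_0(X)-Q_0(X')|>\Delta+\Delta'$. In each fold, their probability of disagreeing is therefore at most
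$$2\Pr\{|Q_0(X)-Q_0(X')|\le2\Delta\}\le8p_0E\Delta\le16p_0\rho_n.$$
Theorem 4.2(i) gives the first claim. The remainder divided by $\rho_n^2$ is $y^{-2/3}\log^{(2J-1)/3}(e+y)$ with $y=n\rho_n^3$, which gives the second. $\square$

## 5 Optimality of M-HAL-SL

The lower bounds hold already for libraries of fixed functions, binary $Y$ and squared error loss. In the next theorem the library consists of the coordinates of $X\in[0,1]^J$. For a model $\mathcal M$, put
$$\mathfrak R_n(\mathcal M)=\inf_{\tilde f}\sup_{P_0\in\mathcal M}E\|\tilde f-Q_0\|_{P_0}^2,$$
with the infimum over all estimators. Since $Q_0$ will be a candidate ensemble, $R^*=0$. The proofs are in Appendix C.

**Theorem 5.1.** *(i) Let $(t_{ij})$ be any pseudometric on $\{1,\dots,J\}$ with values in $[0,1]$, and let $1\le C\le\sqrt n$. Let $\mathcal M$ consist of the laws with $\tau_{ij}\le t_{ij}$ for all $i,j$ and $Q_0\in\mathcal Q_C$. Then, with $c=c(J)$ and $t_S$ defined like $\tau_S$,*
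$$\mathfrak R_n(\mathcal M)\ge c\Big(\frac Cn\Big)^{2/3}\max_{S\ne\emptyset}\log^{(2|S|-1)/3}\big(e+C^2nt_S^3\big).$$

*(ii) Take $U=J$ and a single representative. Let $\mathcal M$ consist of the laws with $\delta\le\delta_0\le1$ and $Q_0\in\mathcal Q_1$. If $e^{2\sqrt{\log n}}\le J\le n\delta_0$ and $n$ is large enough, then, with a universal $c$,*
$$\mathfrak R_n(\mathcal M)\ge c\Big\{n^{-2/3}+e^{-3\sqrt{\log n}}\sqrt{\delta_0J/n}\Big\}.$$

Integrating over $x$ turns Theorem 4.2 into bounds in expectation. Part (i) is thus matched up to a constant. In part (ii), take $J=\lfloor n^\alpha\rfloor$ and $\delta_0=n^{-\beta}$ with $\alpha>0$, $\beta\ge0$ and $\alpha+\beta\le1$. Then
$$\mathfrak R_n(\mathcal M)=n^{-\min\{2/3,\ (1+\beta-\alpha)/2\}+o(1)},$$
and M-HAL attains this rate. In this range, the exponent $2/3$ survives exactly when $\alpha\le\beta-1/3$.

The threshold in Corollary 4.3 is also exact.

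**Proposition 5.2.** *Let $\rho=1/(8p)$ for an integer $p\ge1$. There are a library and a finite family of laws with $p_0=4$, $\rho_n^2=\rho^2/2$ and $R^*=\rho^2/4$ for $\mathcal Q=\mathcal Q_1$, over which every estimated ensemble $\tilde f$ satisfies*
$$\max_{P_0}E\,R(\tilde f)/R^*\ge1+\tfrac14e^{-74n\rho^3}.$$

## 6 Treatment Specific Mean Example

Let $O=(W,A,Y)$ with $A\in\{0,1\}$ and $Y\in[0,1]$. Put $Q_0=E(Y\mid A=1,W)$ and $\psi_0=P_0Q_0$, and assume $G_0=E(A\mid W)\ge\gamma>0$. The efficient influence curve is
$$D^*=\frac{A}{G_0}(Y-Q_0)+Q_0-\psi_0.$$

Theorem 5.1 of [1] has a fixed library and assumes that the efficient score equation is approximately solved. The following result allows $J\to\infty$ and derives that equation. Obtaining it from slack in the variation bound is an idea of Qiu, Luedtke and Carone [16]; see also [17].

**Theorem 6.1.** *Fix $C\ge1+2/\gamma$, and let $\hat f$ minimize $P_n^rA(Y-f(Z))^2$ over $\mathcal F_{C,U}$, with $Z={\bf Q}_{n,v}(W)$. Suppose that in every fold the first two learners converge to $Q_0$ and $G_0$ in $L^2(P_0)$ at rate $o_P(n^{-1/4})$. Suppose also that either $J$ is bounded, or $|\mathcal R|$ is bounded and $(\delta+n^{-1/2})D_n\to_p0$. Then*
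$$P_n^r\hat f-\psi_0=\frac1n\sum_{i=1}^nD^*(O_i)+o_P(n^{-1/2}).$$

*Proof.* The map $f\mapsto(f+C)/(2C)$ sends $\mathcal F_{C,U}$ onto a convex subset of $\mathcal Q_{1,U}$. So Lemma 4.1 and Theorem 4.2 apply, with remainder $o_P(n^{-1/2})$.

Put $f^*(z)=z_1$ and $h(z)=1/\max(z_2,\gamma)$. Then $f^*\pm h\in\mathcal F_{C,U}$. By Theorem 4.2 and $G_0\ge\gamma$, the functions $\hat f-Q_0$, $f^*-Q_0$ and $h-1/G_0$ all have $L^2(P_0^r)$ norm $o_P(n^{-1/4})$. By Lemma 4.1, any fixed bounded loss that is Lipschitz on $[-C,C]$ then satisfies
$$(P_n^r-P_0^r)(\ell_{\hat f}-\ell_{f^*})=o_P(n^{-1/2}).\tag{5}$$

Optimality of $\hat f$ in the directions $f^*\pm h-\hat f$ gives
$$|P_n^rAh(Y-\hat f)|\le P_n^rA(Y-\hat f)(\hat f-f^*).$$
Apply (5) with $\ell(q,O^r)=A(Y-q)(q-Z_1)$. The right side equals $P_0^rG_0(Q_0-\hat f)(\hat f-f^*)+o_P(n^{-1/2})$, which is $o_P(n^{-1/2})$.

Now take $\ell(q,O^r)=q+Ah(Z)(Y-q)$. We have just shown that $P_n^r\hat f=P_n^r\ell_{\hat f}+o_P(n^{-1/2})$. Moreover,
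$$P_0^r\ell_{\hat f}-\psi_0=P_0^r(\hat f-Q_0)(1-G_0h)=o_P(n^{-1/2}).$$
With (5), this gives $P_n^r\hat f-\psi_0=(P_n^r-P_0^r)\ell_{f^*}+o_P(n^{-1/2})$. In each fold, $\ell_{f^*}-D^*-\psi_0$ is fixed given the training sample and has $L^2$ norm $o_P(1)$. Chebyshev's inequality completes the proof. $\square$

## 7 Discussion

Wang et al. ask what is gained by running the highly adaptive lasso on predictions, and point to the smaller variation norm of the oracle ensemble. Theorem 4.2 identifies a second gain, available at the same variation norm: learners that rank subjects alike up to Kendall distance $n^{-1/3}$ count as one coordinate. The distances involve no outcomes and can be estimated from the cross-fitted predictions.

The results have limits. The constant in Theorem 4.2(i) depends on $J$. Its optimality is minimax over libraries with given distance bounds, so a particular library may be easier. The logarithmic factors in that lower bound rest on [7], whereas the upper bounds use only classical tools. For growing libraries, our bounds match only up to a factor $n^{o(1)}$.

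## Appendix A: Covering Numbers

Fix $z_1,\dots,z_m\in[0,1]^J$. Identify functions with vectors in $\mathbb R^m$, with norm $\|h\|_m^2=m^{-1}\sum_ah_a^2$. Let $N(\epsilon,T)$ be the least number of balls of radius $\epsilon$, with arbitrary centers, that cover $T$. Let $\hat\tau_{ij}$ and $\hat\tau_S$ be the Kendall distances of the empirical measure.

Rank the points in each coordinate, breaking ties by the index $a$. Let $x_{aj}\in\{1/m,\dots,1\}$ be the normalized ranks. The difference of two ranks of $a$ is at most the number of points $b$ on whose position relative to $a$ the two orders differ. Hence
$$m^{-1}\sum_a|x_{ai}-x_{aj}|\le\hat\tau_{ij}.\tag{6}$$

Let $\mathcal B_S$ be the absolute convex hull of the vectors
$$\phi_u=\Big(\prod_{j\in S}I(x_{aj}\ge u_j)\Big)_{a\le m},\qquad u\in\{1/m,\dots,1\}^S.$$
Every set $\{a:z_{aj}\ge t\}$ is empty or an upper set of ranks. Thus $\mathcal F_C\subset C\mathcal B_{\{1,\dots,J\}}$. Also, $N(\epsilon,\mathcal B_S)=1$ for $\epsilon\ge1$.

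**Lemma A.1.** *For $|S|=k$ and all $\epsilon>0$,*
$$\log N(\epsilon,\mathcal B_S)\le K\epsilon^{-1}\log^{k-1/2}(e+1/\epsilon),$$
*where $K$ depends only on $k$. For $k=1$ the logarithm can be omitted.*

*Proof.* For $k=1$, each element is a difference of two monotone $[0,1]$-valued functions, and [14, Theorem 2.7.5] applies. Let $k\ge2$ and $\epsilon<1$. Put
$$B=\lceil\log_2(16k/\epsilon^2)\rceil,\qquad q=2^B,\qquad H=(B+1)^{k-1},$$
$$M=\lceil4\sqrt{B+1}/\epsilon\rceil,\qquad T=M(B+1)^{k-2},\qquad\eta=(MT)^{-1/2}.$$
Then $\sqrt H\eta=\sqrt{B+1}/M\le\epsilon/4$.

*Coarsening.* Replace every rank and every knot coordinate $y$ by $\lceil qy\rceil$. Each $\phi_u$ changes in at most $km/q$ entries. Each element of $\mathcal B_S$ therefore moves by at most $\epsilon/4$. It remains to approximate $f=\sum_u\mu_u\phi_u$, where $u\in\{1,\dots,q\}^k$ and $\sum_u|\mu_u|\le1$.

*Dyadic decomposition.* Consider the dyadic boxes $I$ of $\{1,\dots,q\}^{k-1}$, in the first $k-1$ coordinates. Each point lies in $H$ of them, and each orthant is a disjoint union of at most $H$ of them.

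List the points in $I$ by decreasing last rank. Let $\chi_{I,i}$ indicate the first $i\lceil m/M\rceil$ points, for each $i\ge1$ for which the list is long enough. There are at most $MH$ such vectors in total.

The support of $\phi_u$ is a disjoint union of at most $H$ initial segments of these lists. Shortening each segment to a multiple of $\lceil m/M\rceil$ gives
$$\phi_u=\sum_{I,i}a_{I,i}(u)\chi_{I,i}+g_u,\qquad|a(u)|_2^2\le H,\qquad\|g_u\|_m^2\le H/M.$$

*Sampling.* Let $\tilde\mu$ be the average of $T$ independent random vectors with mean $\mu$, each equal to zero or a signed unit vector. Then
$$f=\sum_u\tilde\mu_u\phi_u+\sum_{I,i}\theta_{I,i}\chi_{I,i}+g,$$
where $\theta=\sum_u(\mu_u-\tilde\mu_u)a(u)$ and $g=\sum_u(\mu_u-\tilde\mu_u)g_u$. We have $E|\theta|_2^2\le H/T$ and $E\|g\|_m^2\le H\eta^2$. Fix a realization in which both quantities are at most twice these bounds. By Cauchy–Schwarz, $|\theta|_1\le\sqrt2MH\eta$.

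*Rounding.* Let $\xi_I$ be independent and uniform on $[0,1)$. Replace each value $y$ of the step function $\sum_i\theta_{I,i}\chi_{I,i}$ by $\eta\lfloor y/\eta+\xi_I\rfloor$. The result is $\eta\sum_i\zeta_{I,i}\chi_{I,i}$, with integers satisfying $|\zeta_{I,i}|\le|\theta_{I,i}|/\eta+1$. Thus $|\zeta|_1\le3MH$.

At each point, the total rounding error is a sum of at most $H$ independent centered variables of variance at most $\eta^2/4$. For some realization its norm is at most $\sqrt H\eta/2$. Hence $f$ lies within $(\sqrt2+\frac12)\sqrt H\eta\le\epsilon/2$ of
$$\sum_u\tilde\mu_u\phi_u+\eta\sum_{I,i}\zeta_{I,i}\chi_{I,i}.$$

There are at most $(3q^k)^T$ choices of $\tilde\mu$ and $2^{5MH}$ choices of $\zeta$. The logarithm of their product is at most $KM(B+1)^{k-1}$, which is the stated bound. $\square$

**Lemma A.2.** *Let $i\ne j$ belong to $S$, with $|S|=k$. There is a set $\mathcal G$ with $\mathcal B_S\subset\mathcal B_{S\setminus\{j\}}+\mathcal G$ such that, for $0<\epsilon\le1$,*
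$$\log N(7\epsilon,\mathcal G)\le K\epsilon^{-1}\log^{k-1/2}(e+\hat\tau_{ij}/\epsilon),$$
*where $K$ depends only on $k$.*

*Proof.* Obtain $\phi'_u$ from $\phi_u$ by replacing the factor $I(x_{aj}\ge u_j)$ with $I(x_{ai}\ge u_j)$. Then $\phi'_u\in\mathcal B_{S\setminus\{j\}}\subset\mathcal B_S$. Let $\mathcal G$ consist of the vectors
$$g=\sum_u\mu_u(\phi_u-\phi'_u),\qquad\sum_u|\mu_u|\le1.$$
Put $d_a=|x_{ai}-x_{aj}|$. The $a$-th entry of $\phi_u-\phi_u'$ vanishes unless $d_a>0$ and $|u_j-x_{ai}|\le d_a$.

*Layers and slabs.* Put $b=\max(\hat\tau_{ij},\epsilon)$ and $b_l=2^lb$. Define
$$A_0=\{a:0<d_a\le b_0\},\qquad A_l=\{a:b_{l-1}<d_a\le b_l\}\quad(l\ge1).$$
By (6), $|A_l|/m\le2^{1-l}$. We keep only the nonempty layers, for which $1/m\le b_l\le2$.

Cut $A_l$ into at most $2/b_l$ slabs
$$A_{l,s}=\{a\in A_l:(s-1)b_l<x_{ai}\le sb_l\}.$$
Each satisfies $|A_{l,s}|/m\le2b_l$. Only knots with $(s-2)b_l<u_j\le(s+1)b_l$ contribute to $g$ on $A_{l,s}$. Let $c_{l,s}$ be the sum of $|\mu_u|$ over these knots, and put $n_{l,s}=\lceil c_{l,s}/b_l\rceil$. Then
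$$\sum_sc_{l,s}\le3,\qquad\sum_sn_{l,s}\le5/b_l.$$
The number of possible arrays $(n_{l,s})$ is at most $\prod_l2^{7/b_l}\le2^{14/\epsilon}$. We may therefore fix the array.

*Allocating the error.* On $A_{l,s}$, the vector $g$ lies in $2b_ln_{l,s}\mathcal B_S$. Apply Lemma A.1 to the points of this slab, in their own normalized norm, with accuracy
$$\epsilon_{l,s}=2^{l/4}\epsilon\sqrt{y_{l,s}},\qquad y_{l,s}=1+2^{-l}n_{l,s}.$$
The total squared error is at most
$$\sum_{l,s}\frac{|A_{l,s}|}{m}\epsilon_{l,s}^2\le\epsilon^2\sum_l2^{l/2}\Big(2^{1-l}+2^{-l}\cdot2b_l\cdot\frac5{b_l}\Big)\le12\epsilon^2\sum_{l\ge0}2^{-l/2}<49\epsilon^2.$$

*Counting.* The ratio of radius to accuracy on a slab satisfies
$$\frac{2b_ln_{l,s}}{\epsilon_{l,s}}\le2\cdot4^l\sqrt{y_{l,s}}\,\frac b\epsilon.$$
Put $\kappa=k-1/2$. By Lemma A.1, the log covering number of the slab is at most
$$K\,\frac{b_ln_{l,s}}{\epsilon}\cdot\frac{(1+l)^\kappa}{2^{l/4}}\cdot\frac{(1+\log y_{l,s})^\kappa}{\sqrt{y_{l,s}}}\cdot\log^\kappa(e+b/\epsilon).$$
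The factor involving $y_{l,s}\ge1$ is bounded. Sum over $s$ using $\sum_sb_ln_{l,s}\le5$, and then over $l$. The total is at most $K\epsilon^{-1}\log^\kappa(e+b/\epsilon)$. Finally, $b/\epsilon\le1+\hat\tau_{ij}/\epsilon$. $\square$

Start from $S=\{1,\dots,J\}$ and apply Lemma A.2 repeatedly to a closest pair in the current set. When one coordinate is left, apply Lemma A.1. The errors and log covering numbers add over these $J$ steps. After rescaling $\epsilon$, we obtain, with $K=K(J)$,
$$\log N(\epsilon,\mathcal F_1)\le\frac{K\hat\Lambda(\epsilon)}{\epsilon},\qquad\hat\Lambda(\epsilon)=\sum_{S\ne\emptyset}\log^{|S|-1/2}(e+\hat\tau_S/\epsilon).\tag{7}$$

## Appendix B: Proof of Lemma 4.1

Fix $C$ and a fold $v$, and condition on its training sample. The $m$ validation observations are then i.i.d. from $P=P^r_{0,v}$, with empirical measure $P_m$. Until Step 5, compute $\tau$, $\delta$ and $r$ from this fold alone. Dividing the loss by $M_1$, we may assume $M_1=1$. The Gaussian and empirical process inequalities used below can be found in [18].

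**Step 1: Small sets.** For bounded $T\subset\mathbb R^m$ and independent standard normal $\gamma_a$, put
$$w(T)=E\sup_{h\in T}m^{-1}\sum_a\gamma_ah_a.$$
Call $T$ *$\varrho$-small* if it is a union of at most $e^{m\varrho}$ sets, each with $w\le\varrho$. This notion has three properties.

(a) If $T$ is $\varrho$-small and $T'$ is $\varrho'$-small, then $T\pm T'$ is $(\varrho+\varrho')$-small, because widths add.

(b) Subsets of a $\varrho$-small set are $\varrho$-small. So are its images under coordinatewise 1-Lipschitz maps, by the Sudakov–Fernique inequality.

(c) If $T$ is $\varrho$-small and $\|h\|_m\le t$ on $T$, then $w(T)\le\varrho+t\sqrt{2\varrho}$. Indeed, the supremum over each piece has mean at most $\varrho$ and is $t/\sqrt m$-Lipschitz in $\gamma$. Gaussian concentration and the maximal inequality over $e^{m\varrho}$ pieces give the bound.

We show in Steps 2 and 3 that $\mathcal F_{C,U}$, restricted to the sample, is $\hat\varrho$-small with $E\hat\varrho\le Kr(C)$.

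**Step 2: The rate $r_n$.** Put
$$\eta=(C^2m)^{-1/3},\qquad\hat\Lambda=\hat\Lambda(\eta)\ge1,\qquad\epsilon_0=(C\hat\Lambda/m)^{1/3}\ge C\eta.$$
By (7), for $0<y\le1$,
$$\log N(y\epsilon_0,\mathcal F_C)\le Km\epsilon_0^2\,y^{-1}\{1+\log(1/y)\}^J.$$
Cover $\mathcal F_C$ by $\exp(Km\epsilon_0^2)$ balls of radius $\epsilon_0$. By Dudley's bound, the part of $\mathcal F_C$ in each ball has width at most
$$Km^{-1/2}\int_0^{\epsilon_0}\sqrt{\log N(\epsilon,\mathcal F_C)}\,d\epsilon\le K\epsilon_0^2.$$
So $\mathcal F_C$ is $K(C\hat\Lambda/m)^{2/3}$-small.

For $|S|\ge2$, let the pair $i,j$ attain $\tau_S$. Then $\hat\tau_S\le\hat\tau_{ij}$ and $E\hat\tau_{ij}\le\tau_S$. Hence $\hat\tau_S\le\xi\tau_S$ almost surely, for some $\xi\ge0$ with $E\xi\le1$. Since
$$\log(e+\xi y)\le2\log(e+\xi)\log(e+y),$$
we get $E\hat\Lambda\le K\Lambda_n(C)$. Jensen's inequality gives $E\hat\varrho\le Kr_n(C)$.

**Step 3: The rate $\tilde r_n$.** Write
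$$f(Z)=f(Z^*)+\int\Delta_u\,d\mu(u),\qquad\Delta_u=\phi_u(Z)-\phi_u(Z^*).$$
The first term is a function of the representatives with variation at most $C$. Step 2 applies to it, with a constant depending only on $|\mathcal R|$.

The functions $\Delta_u$ take values in $\{-1,0,1\}$. On the sample they give at most $N=\{J(2m+1)\}^U$ distinct vectors, and $\log(2N)\le KD_n$. Put $\hat s=\max_u\|\Delta_u\|_m$. The set of possible second terms has width at most $C\hat s\sqrt{2\log(2N)/m}$.

By symmetrization and the maximal inequality for finitely many Rademacher sums,
$$E\hat s^2\le\delta+2\sqrt{2\log(2N)/m}\;(E\hat s^2)^{1/2}.$$
Thus $E\hat s^2\le2\delta+8\log(2N)/m$. Property (a) now gives $E\hat\varrho\le K\tilde r_n(C)$.

**Step 4: Localization.** Let $\mathcal H=\{\ell_f-\ell_{f'}:f,f'\in\mathcal Q_{C,U}\}$. This class is symmetric and bounded by 1. By (a) and (b), it is $2\hat\varrho$-small on the sample. Put
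$$\mathcal H_s=\{h\in\mathcal H:Ph^2\le s^2\},\qquad W(s)=Ew(\mathcal H_s),\qquad r=r(C).$$
Symmetrization, contraction and the comparison of Rademacher with Gaussian averages give
$$E\sup_{\mathcal H_s}|(P_m-P)h|\le KW(s),\qquad E\sup_{\mathcal H_s}P_mh^2\le s^2+KW(s).$$
By (c) and Cauchy–Schwarz,
$$W(s)\le Kr+K\sqrt r\,\{s^2+KW(s)\}^{1/2}.$$
It follows that $W(s)\le K(r+s\sqrt r)$. Talagrand's inequality then gives, with probability at least $1-e^{-y}$,
$$\sup_{\mathcal H_s}|(P_m-P)h|\le K\big\{r+y/m+s\sqrt{r+y/m}\big\}.$$

Put $\bar r=r+x/m$. Apply this bound with $s_i^2=2^i\bar r/\lambda^2$ and $y=x+i+1$, for all $i\ge0$. With probability at least $1-e^{-x}$, the supremum over every $\mathcal H_{s_i}$ is at most
$$K(i+2)2^{i/2}\,\bar r/\lambda\le(2^{i-1}+K')\,\bar r/\lambda.$$
Given $h$, choose the least $i$ with $h\in\mathcal H_{s_i}$. If $i\ge1$, then $2^{i-1}\bar r/\lambda\le\lambda Ph^2$. Therefore
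$$|(P_m-P)h|\le\lambda Ph^2+K\bar r/\lambda\qquad\text{for all }h\in\mathcal H.\tag{8}$$

**Step 5: All folds and all bounds.** Apply (8) in each fold to $C=2^i\le2n$, $i\ge0$, with $x+i+1+\log V$ in place of $x$. The added terms are absorbed, because $(i+1)/n\le K(2^i/n)^{2/3}\le Kr(2^i)$.

Intermediate values of $C$ are covered because $r$ is increasing and $r(2C)\le Kr(C)$. For $C>n$ the claim is trivial, since $r(C)\ge1$. Finally, bound each fold's $\tau$ and $\delta$ by their maxima over the folds, and average over $v$. $\square$

## Appendix C: Proofs of the Lower Bounds

The Kullback–Leibler divergence between Bernoulli laws with means $y,y'$ is at most $(y-y')^2/\{y'(1-y')\}$. We use Fano's inequality and the following form of Assouad's lemma [19]. If laws indexed by $\omega\in\{0,1\}^N$ have divergence at most $\kappa$ between neighbors, then every real-valued estimator satisfies
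$$\max_\omega E|\hat\omega-\omega|_2^2\ge Ne^{-\kappa}/16.$$

We also need two cited results. Theorem 1.2 of [7] states that, for $k\ge2$, the integration operator $h\mapsto\int_{[0,\cdot]}h$ from $L^2([0,1]^k)$ to $C([0,1]^k)$ has $N$-th dyadic entropy number of order $N^{-1}\log^{k-1/2}N$. By [20], an operator on a Hilbert space and its adjoint have the same log covering numbers, up to universal factors in the value and in the radius.

The adjoint here sends $\mu$ to $z\mapsto\mu([z,1])$. Up to reflection, the image of its unit ball is $\mathcal F_1$ in dimension $k$. As in [6], it follows that, for small $\epsilon$,
$$\log N(\epsilon,\mathcal F_1,L^2([0,1]^k))\asymp\mathcal E(\epsilon)\equiv\epsilon^{-1}\log^{k-1/2}(1/\epsilon).$$

We pass to a local packing as in [21]. Take a maximal $\epsilon$-separated subset of $\mathcal F_1$, and cover $\mathcal F_1$ by balls of radius $A\epsilon/2$, for a large constant $A=A(k)$. One ball contains a subset $\mathcal S$ with
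$$\log|\mathcal S|\ge c\,\mathcal E(\epsilon),\qquad\epsilon\le\|f-f'\|_2\le A\epsilon\quad\text{for distinct }f,f'\in\mathcal S.\tag{9}$$

**Proof of Theorem 5.1(i).** *A family of laws.* Fix $k\ge1$ and an integer $p\ge C$. Let $\tilde X$ be uniform on the union of the diagonal cubes $[(i-1)/p,i/p)^k$, $i=1,\dots,p$.

Given $f_1,\dots,f_p\in\mathcal F_1$, move the measure of $f_i$ affinely onto the closure of cube $i$. Cancel its total mass by a point mass at the upper corner. The resulting function $g_i$ has variation at most 2, is bounded by 1, and equals the rescaled $f_i$ on cube $i$. It vanishes unless the smallest coordinate lies in $[(i-1)/p,i/p)$. Put
$$Q_0=\frac12+\theta\sum_{i=1}^pg_i,\qquad\theta=\frac C{4p},\qquad\nu=\frac{n\theta^2}{p}=\frac{nC^2}{16p^3}.$$
Then $Q_0\in\mathcal Q_C$ has values in $[1/4,3/4]$, and $\theta^2\nu^{-2/3}\asymp(C/n)^{2/3}$. Replacing one $f_i$ by $f_i'$ changes the law of the sample by a divergence of at most $6\nu\|f_i-f_i'\|_2^2$.

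*The bound without logarithms.* Take $k=1$ and $p=\lceil(nC^2)^{1/3}\rceil$, and let every learner equal $\tilde X$. All Kendall distances vanish, and $\nu\le1/16$. Let each $f_i$ be the constant 0 or 1. Assouad's lemma, applied to the averages of the estimator over the $p$ intervals, gives
$$\mathfrak R_n\ge c\theta^2\ge c(C/n)^{2/3}.\tag{10}$$
Here $c$ is universal.

*The logarithmic factor.* Let $S$ attain the maximum in the theorem, and put $k=|S|$ and $y=C^2nt_S^3$. If $y$ is below a constant depending on $J$, then (10) suffices. So assume that $y$ is large, and in particular $k\ge2$.

Join $i$ and $j$ whenever $t_{ij}<t_S/J$. By the triangle inequality, each connected component contains at most one element of $S$. Hence there is a map $\sigma:\{1,\dots,J\}\to S$ that is constant on components and fixes $S$.

Index the coordinates of $\tilde X$ by $S$. Set $X_j=\tilde X_{\sigma(j)}$ and $p=\lceil\max(J/t_S,C)\rceil$. If $\sigma(i)=\sigma(j)$, then $\tau_{ij}=0$. Otherwise, the two learners can disagree on a pair of subjects only if both fall in the same cube. In that case
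$$\tau_{ij}\le1/p\le t_S/J\le t_{ij}.$$
So all these laws belong to $\mathcal M$. Since $C\le\sqrt n$, we also have $\nu\ge c\min(y,n/C)\ge cy^{1/4}$.

Take $\epsilon=c_0(\nu^{-1}\log^{k-1/2}\nu)^{1/3}$, and draw $f_1,\dots,f_p$ independently and uniformly from the set (9). Condition on all of them except $f_i$. For large $\nu$, the divergences between the remaining hypotheses are at most
$$6A^2\nu\epsilon^2\le Kc_0^3\,\mathcal E(\epsilon).$$
For small $c_0$, Fano's inequality shows that any rule misidentifies $f_i$ with probability at least $1/2$. The Bayes risk on cube $i$, in its normalized norm, is therefore at least $\theta^2\epsilon^2/8$. Averaging over the cubes gives
$$\mathfrak R_n\ge\theta^2\epsilon^2/8\ge c(C/n)^{2/3}\log^{(2k-1)/3}(e+y).\qquad\square$$

**Proof of Theorem 5.1(ii).** The term $n^{-2/3}$ follows from (10), where $\delta=0$. For the other term, put
$$l=\lceil\sqrt{\log n}\rceil,\qquad b=\lceil n^{1/l}\rceil,\qquad s=lb+1,\qquad g=\lfloor J/s\rfloor,\qquad k=\lceil\sqrt{n\delta_0/g}\rceil.$$
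For large $n$ we have $s\le J$. Thus $g\ge J/(2s)$, $k\le2\sqrt{n\delta_0/g}$, and $k\le n\le\binom{lb}{l}$.

Form $g$ disjoint groups of $s$ coordinates, and mark one coordinate $j_i$ in group $i$. Choose distinct $l$-element subsets $T_{i,1},\dots,T_{i,k}$ of the unmarked coordinates of that group.

With probability $1-\delta_0$, let $X=0$. Otherwise choose a type $i\le g$ uniformly. Set $X_{j_i}=0$, let the other coordinates of group $i$ be independent fair bits, and set all remaining coordinates to 1. Since $Z=Z^*$ when $X=0$, we have $\delta\le\delta_0$.

For $\omega\in\{0,1\}^{g\times k}$, define
$$Q_\omega(z)=\frac12+\frac1{4k}\sum_{h=1}^k\prod_{i=1}^g\varphi_{i,h}(z),$$
where $\varphi_{i,h}(z)=\prod_{j\in T_{i,h}}I(z_j\ge1)$ if $\omega_{i,h}=1$, and $\varphi_{i,h}(z)=I(z_{j_i}\ge1)$ otherwise. Each product over $i$ is an orthant indicator, so $Q_\omega\in\mathcal Q_1$. On type $i$,
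$$Q_\omega(X)=\frac12+\frac1{4k}\sum_h\omega_{i,h}\prod_{j\in T_{i,h}}X_j.$$

Neighboring laws have divergence at most $n\delta_0/(3gk^2)\le1/3$. Given type $i$, the functions $\prod_{j\in T_{i,h}}(2X_j-1)$, $h\le k$, are orthonormal. The $h$-th coefficient of $Q_\omega$ is $2^{-l}\omega_{i,h}/(4k)$. Bessel's inequality and Assouad's lemma give
$$\mathfrak R_n\ge c\,\frac{\delta_0}{g}\cdot gk\cdot\frac{4^{-l}}{k^2}\ge c\,\frac{4^{-l}}{\sqrt s}\sqrt{\frac{\delta_0J}{n}}.$$
For large $n$, we have $4^{-l}/\sqrt s\ge e^{-3\sqrt{\log n}}$. $\square$

**Proof of Proposition 5.2.** Let $X=(T,\zeta)$, where $T$ is uniform on $[1/4,3/4]$ and $\zeta$ is an independent fair bit. Split this interval into $p$ equal cells, and let $i(T)$ index the cell containing $T$. Let every learner return $T$, and put
$$Q_0=T+\rho(\omega_{i(T)}-\zeta),\qquad\omega\in\{0,1\}^p.$$
Then $Q_0\in[1/8,7/8]$, its density is at most 4, and $\rho_n^2=\rho^2/2$.

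The best function of $T$ is $f_\omega=T+\rho(\omega_{i(T)}-1/2)$. Extended by constants outside $[1/4,3/4]$, it has variation norm at most $5/16+1/2+1/8<1$. Hence $R^*=\rho^2/4$ and $R(\tilde f)-R^*=\|\tilde f-f_\omega\|_{P_0}^2$.

Neighboring laws have divergence at most $(64/7)n\rho^2/p\le74n\rho^3$. Assouad's lemma, applied to the cell averages of $\tilde f$, gives
$$\max_\omega E\{R(\tilde f)-R^*\}\ge\rho^2e^{-74n\rho^3}/16.\qquad\square$$
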